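# The stochastic complexity of spin models: How well can it be computed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum Description Length compares spin models with the same number $m$ of parameters through their stochastic complexity, the logarithm of their Fisher volume. Beretta et al. computed it for special and for small models, and asked for approximate methods in general. We determine the order of the best worst-case accuracy of such methods. For models with one parameter per interaction, repeated Gaussian elimination gives the complexity within an additive error $(1/4+o(1))\,m\log m$. Unless P = NP, no polynomial-time algorithm guarantees an error $\theta\,m\log m$ with $\theta<1/48$, even when no interaction involves more than three spins. If one further parameter is shared by polynomially many interactions, the same estimate holds. In that case the constant $1/4$ is optimal unless P = NP, already for pairwise models.

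---

A preference for simple models can guide inference only if simplicity can be recognised. Minimum Description Length (MDL) assigns to every model a number that measures its complexity, but it defines this number by an integral over the whole parameter space.

Beretta et al. [1] studied this integral for spin models with interactions of any order. They showed that it is invariant under gauge transformations, computed it for independent and complete models, and evaluated it numerically on four spins. Their results suggested that models with fewer independent operators are simpler. They closed by posing the problem of approximating the complexity of a general model.

Later work on model selection has restricted the search to families for which the integral is explicit [3, 4]. Bounds on Fisher volumes are known for logistic regression [5] and, in the language of random equations, for general finite exponential families [6, 7]. It is also known that fitting a pairwise model is hard [8]. Such hardness results do not carry over to the complexity, because they let the reduction choose numerical values for couplings or moments. Here only the list of interactions is given, and every value of the couplings contributes. We know of no earlier hardness result for this quantity.

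We show that counting independent operators gives an estimate with a guarantee for every spin model. We then show that, unless P = NP, no efficient method improves this guarantee by more than a constant factor. All proofs are in the Appendix.

### Spin models and their complexity

A model $\mathcal M$ is a set of $m$ distinct, non-constant operators $\phi^\mu(\boldsymbol s)=\prod_{i\in\mu}s_i$ of spins $s_i=\pm1$. It defines the distributions

$$P(\boldsymbol s\mid\boldsymbol g)\propto\exp\sum_{\mu\in\mathcal M}g^\mu\phi^\mu(\boldsymbol s).$$

The Fisher matrix $\mathbb J(\boldsymbol g)$ is the covariance matrix of the operators. For $N\to\infty$ samples, the MDL penalty is $\frac m2\log\frac N{2\pi}+c_{\mathcal M}$ [2], where

$$c_{\mathcal M}=\log\int d\boldsymbol g\,\sqrt{\det\mathbb J(\boldsymbol g)}. \tag{1}$$

Following [1], we call $c_{\mathcal M}$ the stochastic complexity. An error $\theta\,m\log m$ in it changes the penalty as much as multiplying $N$ by $m^{2\theta}$.

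These models are *non-degenerate*: each operator has its own parameter. We also consider the mildest of the degenerate models of [1]. A model *with one shared parameter* has $D\ge1$ further distinct operators, all multiplied by the same parameter $\beta$. The integral (1) then runs over $m+1$ parameters.

An algorithm receives the list of operators. Logarithms are natural, and $C$ denotes absolute constants.

## An estimate from independent operators

Operators are *independent* if no nonempty subset of them has product $1$. Remove from $\mathcal M$ any maximal independent set $I_1$, then a maximal independent set $I_2$ of what remains, and so on. Put

$$n_j=|I_j|,\qquad U=\frac12\sum_j n_j\log n_j .$$

Each step is a Gaussian elimination modulo 2. The first number, $n_1$, is the invariant $n_{\mathcal M}$ of [1].

**Theorem 1.** *Every non-degenerate model with $m\ge3$ operators satisfies*

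$$U-\tfrac12m\log m-Cm\log\log m\;\le\;c_{\mathcal M}\;\le\;U+Cm\log\log m. \tag{2}$$

*With one shared parameter the same bounds hold up to a further term $C\log D$, where $U$ is computed from the $m$ operators that have their own parameters.*

Hence, for $D$ at most polynomial in $m$, the estimate

$$\hat c=U-\tfrac14m\log m \tag{3}$$

has error at most $(\frac14+o(1))\,m\log m$.

The main step concerns the marginal polytope $\mathcal F$, the convex hull of the vectors $(\phi^\mu(\boldsymbol s))_{\mu\in\mathcal M}$. We prove in sec. SI-2 that

$$\log\operatorname{vol}\mathcal F=U-\tfrac12m\log m+O(m\log\log m). \tag{4}$$

For the model with all two-spin interactions, $\mathcal F$ is the cut polytope, whose volume is known more precisely [11]. Eq. (4) holds for every non-degenerate model.

## Can one do better?

### Three-spin interactions

The interval (2) is wide, and one might hope to narrow it by examining the loops of the model or by sampling. This is possible at most by a constant factor.

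**Theorem 2.** *Fix $0<\delta<1/48$. For non-degenerate models whose operators involve at most three spins, it is NP-hard to distinguish*

$$c_{\mathcal M}\ge\left(\tfrac16-\delta\right)m\log m\qquad\text{from}\qquad c_{\mathcal M}\le\left(\tfrac18+\delta\right)m\log m .$$

The proof, in sec. SI-3, sets two effects against each other.

The first effect is a gain. When many spins respond to a common signal, each ordering of their thresholds gives a different face of $\mathcal F$. We take this use of permutations from Castillo and Ferroni's construction of 0/1-polytopes with many facets [9]. Each face carries its own share of Fisher volume. Connecting many separate modules to one signal therefore adds an amount of order $\log m$ per parameter to the complexity.

The second effect is a cost. A long chain of operators transmits a signal only if nearly all its couplings are large. This confines the chain to a small corner of its parameter space, at a price that is also of order $\log m$ per parameter.

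We place between each module and the signal a *lock* made of such chains. The lock is a linear secret-sharing scheme in the sense of [14], built from a system of equations modulo 2. If the system is almost solvable, a few chains open the lock and the gain prevails. If it is far from solvable, every way of opening the lock cancels the gain. These two cases are hard to tell apart by a theorem of Håstad [10].

### One shared parameter

Allowing a single shared parameter closes the gap between the constants.

**Theorem 3.** *Consider models with $m$ local fields, each with its own parameter, and $D=O(m^6)$ further one- and two-spin operators that share one parameter. For some constant $C$, it is NP-hard to distinguish, among such models with $m$ large,*

$$c_{\mathcal M}\ge\tfrac12m\log m-Cm\qquad\text{from}\qquad c_{\mathcal M}\le Cm .$$

For these models $U=\frac12m\log m$. It is thus hard even to decide at which end of the interval (2) the complexity lies. The proof is in sec. SI-4.

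### Summary

Let $\theta^*$ be the infimum of the constants $\theta$ for which some polynomial-time algorithm has error at most $\theta\,m\log m$ on all large models of a class. If P ≠ NP, then:

| Class of models | Best constant |
|---|---|
| Non-degenerate, of any order or of order at most 3 | $1/48\le\theta^*\le1/4$ |
| One shared parameter and $D\le m^7$, of any order or pairwise | $\theta^*=1/4$ |

The lower bounds also apply to randomised algorithms, including Monte Carlo integration, unless NP ⊆ BPP.

## Conclusion

The approximation problem posed in [1] has optimal error of order $m\log m$, unless P = NP. By (2), this is as large as the order of the complexity itself can be. In particular, no efficient method determines the complexity per parameter of every model within a bounded error. With one shared parameter, counting independent operators as in (3) is optimal to leading order.

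These statements are worst-case and asymptotic in $m$. They concern the constant (1), and not the code length at finite $N$. We have not determined $\theta^*$ for non-degenerate models, and we prove no hardness for models that are both non-degenerate and pairwise.

---

# Supporting Information Appendix

## SI-0. General framework

A *family* is a set of distributions $P(x\mid\boldsymbol g)\propto p_0(x)e^{\boldsymbol g\cdot x}$, where the statistic $x$ ranges over a finite subset of $\mathbb Z^m$ and $p_0>0$. Its polytope is the convex hull of this subset. Its Fisher matrix is the covariance matrix of $x$, and its complexity is given by (1). We write $\preceq$ for the positive semidefinite order.

We use two elementary facts.

**(F1)** If $P\le\lambda Q$ pointwise, then $\operatorname{Var}_Pf\le\lambda\operatorname{Var}_Qf$ for every $f$. Indeed, $\operatorname{Var}f=\min_a\mathbb E(f-a)^2$.

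**(F2)** Suppose the operators of a model are partitioned into sets, and the group generated by all of them is the direct product of the groups generated by these sets. A change of generators (a gauge transformation [1]) then places the sets on disjoint spins. The Fisher matrix is block diagonal, and each block depends only on its own parameters.

### Chains

Let $\psi=\sigma_1\cdots\sigma_\ell$, where $\ell\ge3$ and each $\sigma_i$ is a spin or the constant 1. A *chain of length $\ell$ carrying $\psi$* has new *interior* spins $a_1,\dots,a_{\ell-1}$. It consists of the $\ell$ operators, called *links*,

$$\phi_i=a_{i-1}\sigma_ia_i,\qquad a_0=a_\ell=1 .$$

Given the other spins, interior configurations correspond bijectively to link values with product $\psi$.

Put $t_i=\tanh g_i$, and write the constraint as a factor $(1+\psi\prod_i\phi_i)/2$. Summing the weight of the chain over the links in a nonempty set $O$ leaves, up to a function of $\boldsymbol g$ alone,

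$$\Big(1+\psi\prod_{i\notin O}\phi_i\prod_{i\in O}t_i\Big)\prod_{i\notin O}e^{g_i\phi_i}. \tag{S1}$$

In the same way,

$$\mathbb E\Big[\prod_{i\in I}\phi_i\,\Big|\,\psi\Big]=\frac{\prod_{i\in I}t_i+\psi\prod_{i\notin I}t_i}{1+\psi\prod_it_i}. \tag{S2}$$

## SI-1. Two bounds on Fisher volumes

### An upper bound from the volume of the polytope

**Lemma 1.** *Let two families in $\mathbb Z^m$ have Fisher matrices $\mathbb J_1,\mathbb J_2$ and polytopes $\mathcal F_1,\mathcal F_2$. For $\eta\ge0$,*

$$\int d\boldsymbol g\,\sqrt{\det(\mathbb J_1+\eta^2\mathbb J_2)}\le(Cm)^{m/2}\operatorname{vol}(\mathcal F_1+\eta\mathcal F_2).$$

*Proof.* This combines two known theorems. Let $\mathcal E_a(\boldsymbol g)$ be the ellipsoid with support function $\sqrt{v^T\mathbb J_a(\boldsymbol g)v}$. Let $V$ be the mixed volume, normalised by $V(\mathcal K,\dots,\mathcal K)=\operatorname{vol}\mathcal K$.

Fix $a_1,\dots,a_m\in\{1,2\}$. Consider $m$ equations

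$$\sum_x\xi_{i,x}\sqrt{p_0(x)}\,e^{\boldsymbol g\cdot x/2}=0,$$

where the $i$-th uses family $a_i$ and the $\xi_{i,x}$ are independent standard Gaussians. By the Kac–Rice formula in the form of [6, Lemma 3.3], the expected number of non-singular real solutions is

$$\frac{m!}{(4\pi)^m}\int d\boldsymbol g\;V(\mathcal E_{a_1},\dots,\mathcal E_{a_m}).$$

The equations are Laurent polynomials in the variables $e^{g^\mu/2}$. By Bernstein's theorem [15], they have at most $m!\,V(\mathcal F_{a_1},\dots,\mathcal F_{a_m})$ isolated solutions with nonzero complex coordinates. Hence

$$\int d\boldsymbol g\;V(\mathcal E_{a_1},\dots,\mathcal E_{a_m})\le(4\pi)^m\,V(\mathcal F_{a_1},\dots,\mathcal F_{a_m}).$$

By multilinearity, $\int\operatorname{vol}(\mathcal E_1+\eta\mathcal E_2)\,d\boldsymbol g\le(4\pi)^m\operatorname{vol}(\mathcal F_1+\eta\mathcal F_2)$.

The ellipsoid of $\mathbb J_1+\eta^2\mathbb J_2$ lies in $\mathcal E_1+\eta\mathcal E_2$. Its volume is $\sqrt{\det(\mathbb J_1+\eta^2\mathbb J_2)}$ times that of the unit ball, which is at least $(Cm)^{-m/2}$. ∎

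### A lower bound from the number of faces

A *$k$-cell* is a face of the polytope that contains exactly $k+1$ values of the statistic, these values being affinely independent.

**Lemma 2.** *If the polytope of a family in $\mathbb Z^m$ has dimension $m$ and has $f$ distinct $k$-cells, the complexity is at least*

$$\log f-\left(m-\tfrac k2\right)\log(m+1)-m\log2 .$$

*Proof.* Extend a $k$-cell to a sequence of faces $G_k\subset G_{k+1}\subset\dots\subset G_m$ with $\dim G_j=j$. Let $q_0,\dots,q_k$ be the probabilities of the points of $G_k$. For $j>k$, let $q_j$ be the probability of $G_j\setminus G_{j-1}$.

The map $\boldsymbol g\mapsto\boldsymbol q$ is onto the open simplex. Affine independence lets us set the ratios $q_0:\dots:q_k$ freely. Then, for $j=k+1,\dots,m$ in turn, add to the exponent a multiple of an affine function that vanishes on $G_{j-1}$ and is positive on $G_j\setminus G_{j-1}$. This keeps the earlier ratios and gives $q_j/q_0$ any positive value.

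Merging outcomes can only decrease the Fisher matrix. By the area formula, the preimage of a region of the simplex therefore has at least the Fisher volume of that region. The volume element of the simplex is at least $\prod_{j=1}^mq_j^{-1/2}dq_j$. Take the region

$$\frac1{2(m+1)}<q_j<\frac1{m+1}\quad(1\le j\le k),\qquad 0<q_j<\frac1{4(m+1)^2}\quad(j>k).$$

Its volume is at least $(2\sqrt{m+1})^{-k}(m+1)^{-(m-k)}$.

In this region $q_0\ge1/(m+1)$. The points of the cell are thus exactly the values with probability above $1/(2(m+1))$. Different cells have disjoint preimages, and their volumes add. ∎

## SI-2. The volume of the marginal polytope: proof of Theorem 1

### From the complexity to the volume

The map from $\boldsymbol g$ to the mean of the statistic is a diffeomorphism onto the interior of $\mathcal F$. Its Jacobian is $\det\mathbb J$, which is at most 1 by Hadamard's inequality. Thus $\int\sqrt{\det\mathbb J}\ge\int\det\mathbb J=\operatorname{vol}\mathcal F$; a similar argument appears in [7]. Together with Lemma 1 for $\eta=0$, this gives

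$$\log\operatorname{vol}\mathcal F\le c_{\mathcal M}\le\log\operatorname{vol}\mathcal F+\tfrac12m\log m+Cm. \tag{S3}$$

With one shared parameter, the polytope $\mathcal F'\subset\mathcal F\times[-D,D]$ projects onto $\mathcal F$. It contains $(0,\pm1)$, the means of the distributions proportional to $1\pm\chi$, where $\chi$ is any of the $D$ shared operators. The length of the fibre is concave on $\mathcal F$ and at least 2 over the origin. Comparison with a cone gives

$$\frac2{m+1}\operatorname{vol}\mathcal F\le\operatorname{vol}\mathcal F'\le2D\operatorname{vol}\mathcal F .$$

Now $\det\mathbb J\le D^2$, so (S3) holds up to $C\log(mD)$. It remains to prove (4).

### Tools

For a convex body $\mathcal K\subset\mathbb R^t$, let $\omega(\mathcal K)=\mathbb E\max_{x\in\mathcal K}Z\cdot x$, where $Z$ is a standard Gaussian vector. We use three classical results [12].

- *Urysohn's inequality:* $(\operatorname{vol}\mathcal K)^{1/t}\le C\omega(\mathcal K)/t$.
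- *Its reverse, due to Figiel, Tomczak-Jaegermann and Pisier:* some matrix $A$ with $\det A=1$ satisfies $\omega(A\mathcal K)\le Ct\log(t+1)(\operatorname{vol}\mathcal K)^{1/t}$. For non-symmetric $\mathcal K$, apply the symmetric case to $\mathcal K-\mathcal K$, whose volume is at most $4^t\operatorname{vol}\mathcal K$.
- *Sudakov's inequality:* if $\mathcal K$ contains $f$ points at mutual distance at least $\rho$, then $\omega(\mathcal K)\ge\rho\sqrt{\log f}/C$.

For $a=0,1,\dots$, let $\mathcal G_a$ be the union of the sets $I_j$ with $2^{a-1}<n_j\le2^a$. At most $\Lambda=\lceil\log_2m\rceil+1$ of these groups are nonempty. Each $I_j$ generates all the operators removed after it, so $\mathcal G_a$ is generated by at most $2^a$ operators. Also, $\mathcal G_a$ is a union of at most $2m/2^a$ independent sets.

### Upper bound

Put $m_a=|\mathcal G_a|$. The projection of $\mathcal F$ on the coordinates in $\mathcal G_a$ has at most $2^{2^a}$ vertices, each of norm $\sqrt{m_a}$. Its width $\omega$ is therefore at most $C\sqrt{m_a2^a}$. By Urysohn's inequality, its volume is at most $(C2^a/m_a)^{m_a/2}$.

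The polytope lies in the product of these projections, and $\sum_am_a\log m_a\ge m\log(m/\Lambda)$. Hence

$$\log\operatorname{vol}\mathcal F\le U-\tfrac12m\log(m/\Lambda)+Cm .$$

### Lower bound

Take $A$ from the reverse inequality, applied to $\mathcal F$. Since $\omega$ is orthogonally invariant, we may assume that $A$ is positive definite.

For each configuration $\boldsymbol s$, the orthogonal matrix $\Delta_{\boldsymbol s}=\operatorname{diag}(\phi^\mu(\boldsymbol s))$ preserves $\mathcal F$. So $\omega(\Delta_{\boldsymbol s}A\Delta_{\boldsymbol s}\mathcal F)=\omega(A\mathcal F)$. Distinct operators are orthogonal, so the average of $\Delta_{\boldsymbol s}A\Delta_{\boldsymbol s}$ over $\boldsymbol s$ is the diagonal part $A_0$ of $A$. The width is a convex function of the matrix, and therefore

$$\omega(A_0\mathcal F)\le Cm\log m\,(\operatorname{vol}\mathcal F)^{1/m}. \tag{S4}$$

Moreover $\det A_0\ge1$, by Hadamard's inequality.

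We now bound this width from below by independent subsets, an idea familiar from the theory of Sidon sets [13]. Put $b_\mu=2^{a/2}A_{\mu\mu}$ for $\mu\in\mathcal G_a$. Then $\prod_\mu b_\mu\ge e^U$, so $\sum_\mu b_\mu\ge me^{U/m}$.

Choose a group $\mathcal G_a$ that carries at least a fraction $1/\Lambda$ of this sum, and order its values as $b_{(1)}\ge b_{(2)}\ge\cdots$. Since $\sum_{t\le m}1/t\le1+\log m$, some $t$ satisfies

$$t\,b_{(t)}\ge\frac{me^{U/m}}{C\log^2m}.$$

Let $X(\boldsymbol s)$ be the sum of the $t$ leading operators. These split into $p\le2m/2^a$ independent sets. For uniform $\boldsymbol s$, Hölder's inequality gives $\mathbb Ee^{\lambda X}\le e^{p\lambda^2t/2}$, and so $P(X\ge t/2)\le e^{-t/(8p)}$.

A greedy choice thus yields at least $e^{t/(8p)}$ configurations such that $X(\boldsymbol s\boldsymbol s')<t/2$ for any two of them, the product being taken spin by spin. Their images in $A_0\mathcal F$ are at mutual distance at least $2^{-a/2}b_{(t)}\sqrt t$. By Sudakov's inequality,

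$$\omega(A_0\mathcal F)\ge\frac{t\,b_{(t)}}{C\sqrt{2^ap}}\ge\frac{\sqrt m\,e^{U/m}}{C\log^2m}.$$

With (S4), this gives $(\operatorname{vol}\mathcal F)^{1/m}\ge e^{U/m}/(C\sqrt m\log^3m)$. This proves (4) and Theorem 1. ∎

## SI-3. Models with locks: proof of Theorem 2

Håstad [10] proved the following for every fixed $0<\varepsilon<1/4$. Given a system $Ax=\boldsymbol b$ of $q$ equations over $\mathbb F_2$, it is NP-hard to distinguish the two cases:

- **Yes:** some $x$ violates at most $\varepsilon q$ equations.
- **No:** every $x$ violates at least $(\frac12-\varepsilon)q$ equations.

We take $\varepsilon=\delta$. We may assume that the system has no exact solution, since Gaussian elimination detects one. By repeating equations we may also assume that $q$ is large. Below, $o(1)$ refers to $q\to\infty$.

### SI-3.1 The construction

Let $B$ be the least power of two with $B\ge q^{1/\varepsilon}$, and put

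$$K=B^4=2^r,\qquad d=r^2,\qquad R=d+r,\qquad b=B^3(R+1).$$

We need a binary linear code of dimension $R$ and length $L\le C(R/\varepsilon)^2$ whose nonzero words have weight at least $(\frac12-\varepsilon)L$. A standard choice is the following. Evaluate the binary polynomials of degree less than $R$ at all points of a field of characteristic 2 and size between $R/\varepsilon$ and $2R/\varepsilon$. Then apply every $\mathbb F_2$-linear functional to each value. Let $\gamma_1,\dots,\gamma_R$ be a basis of this code.

**The lock.** Let $H=\mathbb F_2^q/\operatorname{Im}A$. Let $h_1,\dots,h_q\in H$ be the classes of the unit vectors, and let $h_0\ne0$ be the class of $\boldsymbol b$. Then $h_0$ lies in the span of $\{h_e:e\in S\}$ exactly when some assignment violates only equations in $S$.

In $H^L$, let $\psi_{e,l}$ have entry $h_e$ in position $l$ and zero elsewhere. Put $\rho_i=(\gamma_{i,l}h_0)_{l\le L}$. The vectors $\rho_1,\dots,\rho_R$ are independent, and:

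- **(L1)** In the Yes case, some set of at most $\varepsilon qL$ of the $\psi_{e,l}$ spans every $\rho_i$. Take all $l$, and all $e$ violated by a best assignment.
- **(L2)** In the No case, a set of the $\psi_{e,l}$ that spans a nonzero combination of the $\rho_i$ has at least $(\frac14-\varepsilon)qL$ members. Indeed, the combination equals $h_0$ in at least $(\frac12-\varepsilon)L$ positions, and each such position needs at least $(\frac12-\varepsilon)q$ members.

**The model.** There are $R$ *master* spins $u_i$, with all the operators $u_i$ and $u_iu_{i'}$. There are also $B$ *modules*, each built as follows on its own new spins.

1. Take spins $v_1,\dots,v_R$ and $B^3$ spins $y_j$. The *body* of the module consists of the $b$ operators $y_j$ and $y_jv_i$.
2. Complete $\rho_1,\dots,\rho_R$ to a basis of $H^L$. Identify $\rho_i$ with the product $u_iv_i$, and each other basis vector with a new spin $z$. Every vector of $H^L$ becomes a product of at most $qL+R$ spins.
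3. For each of the $qL$ pairs $(e,l)$, add a chain carrying $\psi_{e,l}$, of length $\ell=\lceil2b/(qL)\rceil$.

For large $q$ we have $\ell\ge qL+R$, so the chains exist. All operators are distinct and involve at most three spins, and the construction takes polynomial time. A module has between $2b$ and $(2+o(1))b$ links, and

$$m=(3+o(1))Bb=(3+o(1))dK,$$

$$\log K\sim\log m,\qquad\log b\sim\tfrac34\log m,\qquad\log\ell\ge\left(\tfrac34-\varepsilon\right)\log m. \tag{S5}$$

There are at most $m/3$ chains. For large $m$ we therefore have:

**(F3)** Multiplying a distribution by one factor in $[1-1/m,\,1+1/m]$ per chain, and normalising, changes each probability by a factor between $1/3$ and $3$.

### SI-3.2 The Yes case

In each module keep only the chains given by (L1). Call the resulting model $\mathcal M'$. It has $m'\le(1+2\varepsilon+o(1))dK$ operators.

**Removing the other chains.** Restrict the integral for $\mathcal M$ to $|t_i|\le\frac12$ on every link of the discarded chains. Each such parameter ranges over an interval of length $\log3>1$.

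By (S1), summing out a discarded chain gives a factor within $2^{-\ell}\le1/m$ of 1. By (F3) and (F1), the block of $\mathbb J$ indexed by $\mathcal M'$ is at least $\frac13\mathbb J_{\mathcal M'}$.

The Schur complement of this block is the covariance of the discarded links after linear regression on the kept operators. It is at least their expected conditional covariance, given all spins that are not interior to discarded chains. Under this conditioning the discarded chains are independent. By (S2), the covariance of each differs from $\operatorname{diag}(1-t_i^2)$ by $O(2^{-\ell})$ per entry. The Schur complement is thus at least half the identity.

It follows that $\det\mathbb J\ge3^{-m}\det\mathbb J_{\mathcal M'}$ on the restricted region, so

$$c_{\mathcal M}\ge c_{\mathcal M'}-Cm. \tag{S6}$$

**Counting cells of $\mathcal M'$.** Consider the face on which all links equal $+1$. There the kept $\psi_{e,l}$ equal 1, so (L1) forces $v=u$ in every module. Every value of $(u,y)$ occurs on this face: take $v=u$ and all $z=1$, and choose the interior spins accordingly. The statistic on the face is a one-to-one function of $(u,y)$.

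Use the bits $\bar u_i=(1+u_i)/2$ and $\bar y_j=(1+y_j)/2$, where $j=1,\dots,K$ runs over all modules. Let $\tau\in\{0,\dots,K-1\}$ be the integer written by the last $r$ master bits. On our face, every quadratic polynomial in these bits without products $\bar y_j\bar y_{j'}$ is an affine function of the statistic.

Minimising $(\sum_{a\le d}\bar u_a-1)^2$ gives a smaller face, on which $\bar u_a=1$ for exactly one $a\le d$. Choose permutations $\pi_1,\dots,\pi_d$ of $\{1,\dots,K\}$, and maximise on this face

$$Q=\sum_j\bar y_j\Big(\tau+\tfrac12-\sum_{a\le d}\bar u_a\pi_a(j)\Big)-\frac{\tau^2}2 .$$

For each pair $(a,\tau)$, the unique maximiser is $\bar y_j=\mathbf 1[\pi_a(j)\le\tau]$. Its value is

$$\sum_{i=1}^\tau\left(\tau+\tfrac12-i\right)-\frac{\tau^2}2=0 .$$

The maximisers of $Q$ therefore form a face with exactly $dK$ points. On these points, the affine functions $\bar u_a$ and $\bar u_a\bar y_j$ give the indicators of all events $\{\bar u_a=1,\ \tau\ge i\}$. These indicators span all functions of $(a,\tau)$, so the points are affinely independent.

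The face is thus a $(dK-1)$-cell, and it determines the permutations. There are $(K!)^d$ such cells. Lemma 2, with (S5) and (S6), gives

$$c_{\mathcal M}\ge\left(\tfrac12-2\varepsilon-o(1)\right)dK\log m=\left(\tfrac16-\tfrac23\varepsilon-o(1)\right)m\log m. \tag{S7}$$

### SI-3.3 The No case

We must now bound the integral over all couplings. We ignore the null set where a parameter vanishes or two parameters have equal modulus.

In each chain, call the link with the smallest $|g_i|$ *exceptional* and the others *ordinary*. Put $\lambda_i=-\log|t_i|$. The chain is *strong* if

$$\sum_{i\text{ ordinary}}\lambda_i\le3\log m,$$

and *weak* otherwise.

Record the signs of the parameters, the exceptional links and the set of strong chains. This divides parameter space into at most $4^m$ regions, each defined by separate conditions on the individual chains and on the other parameters. It suffices to bound the integral over one region.

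**Step 1: weak chains can be cut.** The links of a weak chain can be split into two parts, each with $\sum\lambda_i\ge\log m$. If the exceptional link has $\lambda_i\ge\log m$, take it alone as one part. Otherwise all $\lambda_i$ are below $\log m$. The shortest initial segment with sum at least $\log m$ then has sum below $2\log m$, and can serve as one part.

Let $P^\circ$ be the distribution in which the weak chains are deleted from the model and their links are replaced by independent spins with fields $g_i$. Let $\mathbb J^\circ$ be its Fisher matrix.

Write a linear combination of the operators as $f=f'+f''$, where $f''$ collects the second parts of the weak chains. By (S1), summing out either all the first parts or all the second parts gives factors within $1/m$ of 1. By (F3) and (F1), the variances of $f'$ and of $f''$ are at most three times their values under $P^\circ$. Under $P^\circ$ the two are independent. Hence

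$$\operatorname{Var}f\le2\operatorname{Var}f'+2\operatorname{Var}f''\le6\operatorname{Var}_{P^\circ}f,$$

that is, $\mathbb J\preceq6\,\mathbb J^\circ$. Each independent spin contributes a factor at most $\pi$ to the integral. Up to a factor $C^m$, we may therefore delete the weak chains.

**Step 2: closed modules decouple.** Call a module *open* if the vectors carried by its strong chains span a nonzero combination of the $\rho_i$, and *closed* otherwise.

Suppose a product of the remaining operators of a closed module is also a product of operators outside it. It then involves only master spins. Having no interior spin, it uses all or none of the links of each chain. Having no $y$ spin, it equals $\psi\prod_{i\in I}v_i$ for some set $I$ and some $\psi$ generated by the strong chains. Having no $v$ or $z$ spin, it satisfies $\psi=\prod_{i\in I}u_iv_i$. The module is closed, so $I$ is empty and the product is 1.

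By (F2), the integral factorises over the following *components*: each closed module, and the union of the open modules with the master operators.

**Step 3: strong chains are expensive.** Let a component have $m_0$ operators and $k$ strong chains. We claim that the logarithm of its integral over our region is at most

$$\tfrac12m_0\log m_0-k\ell\log\ell+Cm_0\log\log m. \tag{S8}$$

For $k=0$ this follows from Lemma 1 with $\eta=0$. Assume $k\ge1$. Call a link *violated* if $\phi_i\ne\operatorname{sgn}g_i$, and let $\nu$ count the violated ordinary links of the component. Within the region, $\nu$ is a fixed function of the statistic.

We first bound $\mathbb Ee^\nu$. Condition on all non-interior spins, which makes the chains independent, and consider one chain. Put $o_i=e^{-2|g_i|}$. The exceptional link has the largest value, $o_*$. Since $|t_i|=(1-o_i)/(1+o_i)$, we have $o_i\le\lambda_i/2$. The $o_i$ of the ordinary links thus sum to at most $\frac32\log m$.

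The set $V$ of violated ordinary links determines the value of the exceptional link by parity. So, for any $j\in V$,

$$P(V)\le\frac{P(V)}{P(\emptyset)}\le\frac1{o_*}\prod_{i\in V}o_i\le\prod_{i\in V\setminus\{j\}}o_i .$$

Therefore

$$\mathbb Ee^{|V|}\le1+e\ell\prod_{i\text{ ordinary}}(1+eo_i)\le1+e\ell\,m^{3e/2}\le m^6,$$

and $\mathbb Ee^\nu\le m^{6k}$.

Put $\nu_0=14k\log m$. Let $P$ be the law of the statistic of the component. Define two families by $P_1=P(\,\cdot\mid\nu\le\nu_0)$ and $P_2\propto e^\nu P$. For any two values $x,x'$,

$$P(x)P(x')\le P_1(x)P_1(x')+m^{-2}P_2(x)P_2(x').$$

If both values have $\nu\le\nu_0$, the first term suffices. Otherwise the second does, because $e^{-\nu_0}(\mathbb Ee^\nu)^2\le m^{-2}$.

A covariance matrix equals $\frac12\sum_{x,x'}P(x)P(x')(x-x')(x-x')^T$. On our region, the Fisher matrix of the component is thus at most $\mathbb J_1+m^{-2}\mathbb J_2$, and Lemma 1 applies with $\eta=1/m$.

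To bound $\operatorname{vol}(\mathcal F_1+\mathcal F_2/m)$, pass in both polytopes to the coordinates $(1-x_\mu\operatorname{sgn}g^\mu)/2$. This divides volumes by $2^{m_0}$. All coordinates of the sum now lie in $[0,2]$, and those of the $k'=k(\ell-1)$ ordinary links add up to at most $\nu_0+1$. So

$$\operatorname{vol}(\mathcal F_1+\mathcal F_2/m)\le4^{m_0}\frac{(\nu_0+1)^{k'}}{k'!}\le4^{m_0}\Big(\frac{C\log m}{\ell}\Big)^{k'}.$$

Since $k\log\ell\le m_0$, this proves (S8).

**Step 4: adding the contributions.** The master operators and all error terms contribute $o(m\log m)$. By (S5), each link of a strong chain contributes to (S8) at most

$$\tfrac12\log m-\log\ell\le-\left(\tfrac14-\varepsilon\right)\log m<0 .$$

A closed module is a component with at most $4b$ operators. It therefore contributes at most

$$\tfrac b2\log(4b)=\left(\tfrac38+o(1)\right)b\log m .$$

By (L2), an open module has at least $2b(\frac14-\varepsilon)$ links in strong chains. It contributes at most

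$$\Big(\tfrac12-2\left(\tfrac14-\varepsilon\right)^2\Big)b\log m\le\left(\tfrac38+\varepsilon\right)b\log m .$$

Adding over the $B$ modules, and then summing the integrals over the regions, we obtain

$$c_{\mathcal M}\le\left(\tfrac18+\tfrac13\varepsilon+o(1)\right)m\log m. \tag{S9}$$

Since $\varepsilon=\delta$, (S7) and (S9) prove Theorem 2. ∎

## SI-4. Degenerate models: proof of Theorem 3

We reduce from the following NP-complete problem [16]. Given triples of bits, decide whether some assignment has exactly one 1 in every triple. Take $m$ large, and at least the total number of bits and triples.

### The construction

Besides the bits $\bar z_i$ of the instance, take bits $\bar z_0,\bar w_1,\dots,\bar w_m$, and put

$$E_0=2\sum_{\{i,j,k\}}(\bar z_i+\bar z_j+\bar z_k-\bar z_0)^2+(1-\bar z_0)\Big(1+\sum_j\bar w_j\Big),$$

where the first sum runs over the triples. If the instance is satisfiable, the minimum is 0, and it is attained with every value of $\bar w$. Otherwise the minimum is 1, and it requires $\bar w=0$.

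In terms of spins, $4E_0$ is a constant plus $O(m)$ terms $\pm\sigma\sigma'$, with repetitions, where $\sigma$ is a spin and $\sigma'$ is a spin or 1. Append the two terms $+w_j$ and $-w_j$ for each $j$. Then replace each negative term $-\sigma\sigma'$ by $\xi\sigma+\xi\sigma'$, with a new spin $\xi$. The minimum of this expression over $\xi$ is $-1-\sigma\sigma'$.

We obtain a sum $E$ of $O(m)$ one- and two-spin terms, all with coefficient $+1$, on $O(m)$ *hub* spins. It has three properties.

- Every maximiser of $E$ makes all terms equal to 1, and so has all $w_j=+1$.
- If the instance is satisfiable, every value of $w$ occurs in a minimiser.
- If it is not, every minimiser has all $w_j=-1$.

For each term of $E$, take $m^5$ chains of length 3 that carry it, with $\sigma_2=1$. Their links involve at most two spins. Finally, take $m$ new spins $s_i$ with their own fields $h_i$, and put $S=\sum_is_i$ and $W=\sum_jw_j$.

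The parameter $\beta$ is shared by all the links, all products $s_iw_j$, and all products $w_jw_{j'}$ with $j<j'$. These are $D=O(m^6)$ distinct operators, whose sum is

$$T=(\text{sum of all links})+SW+\tfrac12(W^2-m).$$

For a chain carrying $\psi$, the sum of the three links takes the two values $\psi\pm2$.

### The satisfiable case

Fix $\boldsymbol s$ and minimise $T$ over the other spins. The links contribute $m^5E$ plus a constant, while the remaining terms vary by at most $3m^2$. So $E$ must be minimal. This leaves $w$ free, and the best choice has $W=-S$. With $I=\{i:s_i=1\}$, the minimum is

$$\text{const}-\tfrac12S^2=\text{const}-2|I|^2+2m|I| .$$

For a permutation $\pi$ of $\{1,\dots,m\}$ we have $\sum_{i\in I}\pi(i)\ge|I|(|I|+1)/2$. Equality holds exactly for the $m+1$ nested sets $I=\{i:\pi(i)\le k\}$, $0\le k\le m$. Hence the affine function

$$\frac T4+\sum_{i\in I}\Big(\pi(i)-\frac{m+1}2\Big)$$

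of the statistic $(\boldsymbol s,T)$ is minimal at exactly $m+1$ points. These points are affinely independent and determine $\pi$.

The polytope has dimension $m+1$ and at least $m!$ distinct $m$-cells. Lemma 2 gives $c_{\mathcal M}\ge\frac12m\log m-Cm$.

### The unsatisfiable case

Sum out the interior spins by (S1), and then the $s_i$. A hub configuration has weight proportional to

$$e^{\kappa E}\;e^{\beta W^2/2}\prod_i\cosh(h_i+\beta W),\qquad\kappa=m^5\operatorname{artanh}(\tanh^3\beta).$$

Call the hub *extremal* if it maximises $\beta E$. An extremal hub has $W=m\operatorname{sgn}\beta$.

Whatever the fields, the factors other than $e^{\kappa E}$ vary between hub configurations by a ratio of at most $e^{3m^2|\beta|}$. For $|\beta|\ge1/m$ we have $|\kappa|\ge m^3|\beta|/C$, and the number of hub configurations is at most $e^{Cm}\le e^{Cm^2|\beta|}$. Since $E$ is an integer, for large $m$ we get

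$$P(\text{hub not extremal})\le e^4e^{-4m|\beta|}. \tag{S10}$$

For $0<|\beta|\le1/m$ this bound is trivially true.

Put $h_i'=h_i+m|\beta|$. Given the hub, the field on $s_i$ equals $h_i'$ if the hub is extremal, and differs from $h_i'$ by at most $2m|\beta|$ otherwise. By (S10),

$$\operatorname{Var}s_i\le4P(s_i\ne\operatorname{sgn}h_i')\le4(1+e^4)\,e^{-2|h_i'|}.$$

Given the hub, the link sum of a chain differs from $\psi+2\operatorname{sgn}\beta$ with probability at most $3e^{-4|\beta|}$. If the hub is extremal and no chain differs, then $T'=T-mS\operatorname{sgn}\beta$ takes a fixed value. Since $|T'|\le2D$,

$$\operatorname{Var}T'\le CD^3e^{-4|\beta|}.$$

Replacing $T$ by $T'$ does not change the determinant of the covariance matrix. Hadamard's inequality now gives

$$\sqrt{\det\mathbb J}\le C^mD^{3/2}\exp\Big(-2|\beta|-\sum_i|h_i'|\Big).$$

Integrating over the fields and then over $\beta$ yields $c_{\mathcal M}\le Cm$. This proves Theorem 3. ∎
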